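# How Much Contraction Does Mixing Give? Sharp Semi-Norm Bounds for Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample analysis of robust average-reward $Q$-learning rests on a semi-norm in which the robust Bellman operator contracts. The known construction assumes that all *sequences* of policies overlap. We determine how much contraction follows if one assumes only that *stationary* policies mix, within $\tau$ steps under every admissible kernel. For the operator that $Q$-learning applies with a small stepsize $\eta$, the worst-case contraction gap on $S\ge\tau^2$ states is $\eta S^{-\Theta(\tau)}$. The dependence on $S$ requires both robustness and action values. For the robust critic the gap is $\eta e^{-\Theta(\tau)}$ on every state space, and one semi-norm serves all policies. Without a stepsize, mixing gives no contraction. Even at constant mixing time, deciding whether a contracting semi-norm exists is PSPACE-hard, and a positive gap can be doubly exponentially small in $S$.

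## 1 Introduction

A policy learned in a simulator is deployed under dynamics that differ from the simulator's. Robust reinforcement learning accounts for this by optimizing against the worst kernel in an uncertainty set. In continuing tasks the objective is the average reward, so there is no discount factor to make the Bellman operator contract.

Xu, Ganesh and Aggarwal [2025] recover contraction by changing the semi-norm, and deduce $\tilde O(\epsilon^{-2})$ sample bounds for robust $Q$-learning and actor–critic methods. Two kinds of mixing appear in their work. The size of the value functions is controlled by $t_{\rm mix}$, the worst mixing time of a stationary policy. The contraction of the optimal operator comes from a separate overlap assumption on arbitrary policy sequences, together with restrictions on the uncertainty radius. For the critic, they build a different semi-norm for each policy.

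We ask how much of this contraction is already implied by $t_{\rm mix}$. The answer shows whether the overlap assumption can be dropped, how large the hidden constants must be, and whether a critic stays stable when the policy changes at every step.

### 1.1 Challenges and Contributions

There are two difficulties. The difference of two Bellman iterates follows a time-varying Markov chain, and fast mixing of each kernel says nothing in general about products of kernels. Also, a lower bound must hold in every semi-norm. Suppose $t_{\rm mix}\le\tau$, and call one minus the best contraction factor the *gap*.

- **Robust $Q$-learning contracts without overlap.** For all convex rectangular uncertainty sets, the mean update with stepsize $\eta\le1/S$ has gap at least $\eta(44S)^{-11\tau}$ (Theorem 4.2). A two-action model has gap at most $\eta S^{-\Omega(\tau)}$ for every stepsize (Theorem 4.3).
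- **One dimension-free semi-norm for all critics.** Any two damped policy sequences overlap by an amount that does not depend on the state space (Theorem 5.1). This gives a common gap $\eta e^{-O(\tau)}$ for all policy-evaluation operators, and the exponential is necessary (Theorems 5.2 and 5.3). The same rate holds for $Q$-learning under contamination and total variation uncertainty of any radius.
- **The undamped operator is intractable.** At constant mixing time, existence of a contracting semi-norm is PSPACE-complete without uncertainty and PSPACE-hard for Wasserstein sets. When nonzero probabilities are at least $1/S$, the smallest positive gap is $2^{-2^{\Theta(S)}}$ (Theorem 4.5).

## 2 Related Work

Multistep span contraction goes back to Federgruen, Schweitzer and Tijms [1978]. Xu, Mondal and Aggarwal [2025] introduced extremal semi-norms for robust policy evaluation, and Xu, Ganesh and Aggarwal [2025] extended them to control. The closest quantitative results use damping. Akian et al. [2023] bound the contraction of damped Shapley operators through the smallest positive transition probability, which is not bounded below on an uncertainty ball. Chen et al. [2026] obtain a gap of order $h^{-2}2^{-h}$ for a lazy non-robust operator, where $h$ is the worst hitting time of a reference state. When all transitions are uniform, $h=S$ while $t_{\rm mix}=1$. Theorem 5.2 covers their operator with an exponent linear in $t_{\rm mix}$, allows uncertainty, and needs no reference state.

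Other analyses avoid one-step contraction. Zurek and Chen [2026] use an error bound to prove polynomial rates for non-robust relaxed value iteration. The preprint [arXiv:2612.46828] obtains contraction for a geometrically weighted multistep operator. Yang, Chen and Chi [2026] and Lu, Chen and Si [2026] study the sample complexity of robust problems. Our lower bounds concern contraction and the behavior of a critic under changing policies. They are not lower bounds on the sample complexity of $Q$-learning.

Products of rapidly mixing kernels can merge very slowly [Avin, Koucký and Lotker, 2008; Saloff-Coste and Zúñiga, 2010]. We borrow from the latter authors the device of twisting a chain by a rotation. The support criterion for merging is classical [Paz, 1965], and Lee [2026] states it for $Q$-value iteration. Blondel and Olshevsky [2014] prove NP-hardness of merging for listed sets of matrices, and Tsitsiklis [2007] proves it for the unichain property. Our clause gadget follows these reductions. PSPACE-completeness is known for the different problem of synchronizing a single distribution in an MDP [Doyen, Massart and Shirmohammadi, 2019].

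## 3 Setting

The state space $\mathcal S$ has $S\ge2$ elements and the action space $\mathcal A$ is finite. The uncertainty set is $\mathcal P=\prod_{s,a}\mathcal P_s^a$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty, compact and convex. Write $\sigma_s^a(V)=\min_{p\in\mathcal P_s^a}p^\top V$ and $V_Q(s)=\max_aQ(s,a)$. The robust Bellman operators are

$$\mathbf H(Q)(s,a)=r(s,a)+\sigma_s^a(V_Q),\qquad \mathbf T^\pi(V)(s)=\sum_a\pi(a|s)\big[r(s,a)+\sigma_s^a(V)\big],$$

and $\mathbf T=\max_\pi\mathbf T^\pi$. For any operator $F$, let $F_\eta=(1-\eta)I+\eta F$. Thus $\mathbf H_\eta$ and $\mathbf T^\pi_\eta$ are the noise-free $Q$-learning and TD updates.

**Uncertainty sets.** Around a nominal row $\tilde p$, the contamination set is $\{(1-\delta)\tilde p+\delta q:q\in\Delta(\mathcal S)\}$. The total variation (TV) set is $\{q:\mathrm{TV}(q,\tilde p)\le\delta\}$. The Wasserstein set is $\{q:W_1(q,\tilde p)\le\delta\}$ for a given metric on $\mathcal S$.

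**Contraction gap.** Throughout, a semi-norm is required to vanish exactly on constant vectors. An example is the span $\|x\|_{\rm sp}=\max x-\min x$. Define

$$\operatorname{gap}(F)=1-\inf\{\gamma:\ F\text{ is }\gamma\text{-Lipschitz in some semi-norm}\}.$$

**Mixing.** Let $\mathcal K$ be the set of state transition matrices $P^\pi$, with $P\in\mathcal P$ and $\pi$ a stationary randomized policy. Row $s$ of such a matrix ranges over the convex hull of $\bigcup_a\mathcal P_s^a$, independently of the other rows. Let $t_{\rm mix}$ be the least $t$ such that, for every $K\in\mathcal K$, all rows of $K^t$ are within $\ell_1$-distance $1/2$ of one stationary distribution of $K$.

**Assumption 3.1.** $t_{\rm mix}\le\tau$ for an integer $\tau\ge1$.

By compactness, this holds for some $\tau$ whenever every $K\in\mathcal K$ is irreducible and aperiodic.

The *overlap* of two distributions is $\operatorname{ov}(\mu,\nu)=\sum_s\min\{\mu(s),\nu(s)\}=1-\mathrm{TV}(\mu,\nu)$. Applying the same stochastic matrix to both cannot decrease it. For a stochastic matrix $M$, let $\operatorname{ov}(M)$ be the least overlap of two rows. The operator norm of $M$ in the span is $1-\operatorname{ov}(M)$. Assumption 3.1 gives $\operatorname{ov}(K^\tau)\ge1/2$. Conversely, if $\operatorname{ov}(K^m)\ge\omega$ on $\mathcal K$, then $t_{\rm mix}\le\lceil2/\omega\rceil m$. The letters $c,C$ denote positive absolute constants.

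## 4 Robust $Q$-learning

### 4.1 Overlap of nearly stationary distributions

Our positive results rest on one consequence of rectangularity. Distributions that are nearly stationary for two *different* admissible chains must overlap.

**Lemma 4.1.** *Let Assumption 3.1 hold and let $K,K'\in\mathcal K$. If $\mathrm{TV}(\mu,\mu K)$ and $\mathrm{TV}(\nu,\nu K')$ are at most $1/(8\tau)$, then $\operatorname{ov}(\mu,\nu)\ge1/(6\tau)$.*

*Proof sketch.* Use $K$ where $\mu$ is larger and $K'$ elsewhere. If the overlap were small, this admissible chain would have two distant, nearly stationary distributions. See Appendix A.1. ∎

### 4.2 Semi-norm contraction of the damped operator

**Theorem 4.2.** *Under Assumption 3.1 there is a semi-norm with $\|\cdot\|_{\rm sp}\le\|\cdot\|\le2\|\cdot\|_{\rm sp}$ such that, for all $\eta\in(0,1/S]$ and all $Q,Q'$,*

$$\|\mathbf H_\eta Q-\mathbf H_\eta Q'\|\le\big(1-\eta(44S)^{-11\tau}\big)\|Q-Q'\|.$$

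*Proof sketch.* Two copies of the state–action chain can merge when they enter the same state at the same step. A logarithmic potential finds a step at which no state receives much more mass than it already holds. We freeze the kernels used at that step and apply Lemma 4.1. See Appendix A.2. ∎

**Theorem 4.3.** *For all $\tau\ge C$ and $S\ge\tau^2$ there is a model with at most $S$ states, two actions, polytopic uncertainty sets and $t_{\rm mix}\le\tau$ such that*

$$\operatorname{gap}(\mathbf H_\eta)\le\eta S^{-c\tau}\qquad\text{for every }\eta\in(0,1].$$

*Proof sketch.* The two copies pass through the same states at different steps, and the stored action records which copy is which. The adversary keeps them apart by cycling through about $S/\tau$ ways of halving the shared states. A counter prevents it from using one halving more than about $\tau$ times in a row. Stationary adversaries therefore mix, while the cycling adversary almost never exhausts the counter. See Appendix A.3. ∎

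**Remark 4.4.** The $Q$-learning step $Q+\eta_t(\mathbf HQ-Q+w)$ equals $Q+S\eta_t(\mathbf H_{1/S}Q-Q+w/S)$. The stochastic approximation analysis of Xu, Ganesh and Aggarwal [2025] uses their overlap and radius conditions only to obtain a contracting semi-norm and a finite $t_{\rm mix}$. By Theorem 4.2, it applies to their algorithm under Assumption 3.1 alone.

### 4.3 The undamped operator

For contamination and TV sets, $\operatorname{gap}(\mathbf H)\ge\delta$ for every nominal kernel. This elementary fact is proved in Appendix B.2. For $\delta=0$ and for Wasserstein sets, the stepsize in Theorem 4.2 is essential.

**Theorem 4.5.** *Consider MDPs with rational transition probabilities and no uncertainty.*

1. *Deciding whether $\operatorname{gap}(\mathbf H)>0$ is PSPACE-complete.*
2. *If all nonzero probabilities are at least $1/S$, then a positive gap is at least $2^{-2^{CS}}$. For infinitely many $S$, some such MDP has $0<\operatorname{gap}(\mathbf H)\le2^{-2^{cS}}$.*

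*The hard instances and the examples have four actions and $t_{\rm mix}\le C$, and every $K\in\mathcal K$ is irreducible and aperiodic. Hardness and doubly exponentially small positive gaps also occur, with these three properties, for Wasserstein sets of positive radius.*

*Proof sketch.* The gap vanishes exactly when some policy sequence keeps two copies of the chain apart forever. An eight-state core mixes under every stationary policy but lets two switching copies chase each other. The core feeds clause gadgets, in which staying apart certifies one step of a computation. See Appendix A.4. ∎

## 5 The Critic under Changing Policies

A critic whose policy changes at every step follows $V_{t+1}=\mathbf T^{\pi_t}_{\eta_t}(V_t)$. A separate semi-norm for each policy gives no control over this recursion. The next theorem does.

**Theorem 5.1.** *Let Assumption 3.1 hold, and let $\eta_0,\dots,\eta_{N-1}\in[0,1)$ have sum at least $8\tau$. Take any $K_t,K_t'\in\mathcal K$ and any distributions $\mu_0,\nu_0$, and set*

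$$\mu_{t+1}=(1-\eta_t)\mu_t+\eta_t\mu_tK_t,\qquad \nu_{t+1}=(1-\eta_t)\nu_t+\eta_t\nu_tK'_t.$$

*Then $\operatorname{ov}(\mu_N,\nu_N)\ge\frac1{6\tau}\prod_{t<N}(1-\eta_t)$.*

*Proof sketch.* Each time average is nearly stationary for an averaged kernel, so Lemma 4.1 applies. Damping retains a fixed fraction of each time average at time $N$. See Appendix B.1. ∎

**Theorem 5.2.** *Let Assumption 3.1 hold and put $g=2^{-26\tau}$. Each statement below holds in a semi-norm between $\|\cdot\|_{\rm sp}$ and $2\|\cdot\|_{\rm sp}$.*

1. *The operators $\mathbf T_\eta$ and $\mathbf T^\pi_\eta$ are $(1-\eta g)$-Lipschitz, simultaneously for all $\pi$ and all $\eta\in(0,1/2]$.*
2. *The robust version $Q\mapsto r(s,a)+\frac12V_Q(s)+\frac12\sigma_s^a(V_Q)$ of the lazy operator of Chen et al. [2026] is $(1-g)$-Lipschitz.*
3. *For contamination and TV sets of any radius $\delta\in[0,1]$, the operator $\mathbf H_\eta$ is $(1-\eta g)$-Lipschitz for all $\eta\in(0,1/2]$. Here Assumption 3.1 is needed only for the nominal kernel.*

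Part 2 shows that a small change to the $Q$-learning target removes the dependence on $S$ found in Theorem 4.3. The exponential dependence on $\tau$ in parts 1 and 3 cannot be removed.

**Theorem 5.3.** *For every $\tau\ge C$ there is an MDP without uncertainty, with $t_{\rm mix}\le\tau$, such that for every $\eta\in(0,1]$:*

1. *Both $\operatorname{gap}(\mathbf T_\eta)$ and $\operatorname{gap}(\mathbf H_\eta)$ are at most $\eta e^{-c\tau}$.*
2. *Under some periodic policy sequence, two critics that start at span distance $1$ stay at distance at least $1/2$ for $e^{c\tau}/\eta$ steps.*

*The bound on $\operatorname{gap}(\mathbf H_\eta)$ also holds for a Wasserstein model with $t_{\rm mix}\le\tau$ and radius of order $1/\tau$.*

The proofs are in Appendices B.2 and B.3.

## 6 Conclusion

Stationary mixing is enough to make robust $Q$-learning contract, with worst-case gap $\eta S^{-\Theta(\tau)}$. For value functions the worst-case gap is $\eta e^{-\Theta(\tau)}$, even when the policy changes arbitrarily. Neither statement survives at $\eta=1$. The example in Theorem 4.3 is polytopic. For Wasserstein sets we show only that the worst-case gap of $\mathbf H_\eta$ lies between $\eta S^{-O(\tau)}$ and $\eta e^{-\Omega(\tau)}$, and its order remains open.

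## A Missing Proofs for Section 4

We view $P\in\mathcal P$ as a matrix from state–action pairs to states, and a policy as a matrix $\Pi$ from states to pairs. A step of $(1-\eta)I+\eta M$ is a *jump* according to $M$ with probability $\eta$, independently of the past. All examples have zero rewards.

### A.1 Proof of Lemma 4.1

Put $\omega=\operatorname{ov}(\mu,\nu)$. Let $K''\in\mathcal K$ take its rows from $K$ on $\{\mu\ge\nu\}$ and from $K'$ elsewhere. Then

$$\mathrm{TV}(\mu K,\mu K'')+\mathrm{TV}(\nu K',\nu K'')\le\mu\{\mu<\nu\}+\nu\{\mu\ge\nu\}=\omega.$$

Hence $\Delta:=\mathrm{TV}(\mu,\mu K'')+\mathrm{TV}(\nu,\nu K'')\le\omega+1/(4\tau)$. Telescoping over $\tau$ steps and using $\operatorname{ov}((K'')^\tau)\ge1/2$ gives $\mathrm{TV}(\mu,\nu)\le\frac12\mathrm{TV}(\mu,\nu)+\tau\Delta$. Therefore $1-\omega\le2\tau\omega+\frac12$, so $\omega\ge1/(4\tau+2)\ge1/(6\tau)$. ∎

### A.2 Proof of Theorem 4.2

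For $\eta<1/S$, the operator $\mathbf H_\eta$ is a convex combination of $I$ and $\mathbf H_{1/S}$. It therefore suffices to treat $\eta=1/S$. Put

$$\Gamma=44S,\qquad \varepsilon=\Gamma^{-10\tau},\qquad N=\lceil2S\log(2/\varepsilon)\rceil.$$

Then $N\le\Gamma\tau\log\Gamma\le\Gamma^{2\tau}$. By Lemmas C.1 and C.2, it is enough to show that every product of $N$ matrices $M_t=(1-\eta)I+\eta P_t\Pi_t$ has overlap at least $\eta\Gamma^{-9\tau}$.

Let $m_{t+1}=m_tM_t$ and $m'_{t+1}=m'_tM_t$ be two evolving distributions on $\mathcal S\times\mathcal A$. Let $\mu_t$ be the state marginal of $m_t$, and put $\alpha_t=m_tP_t$. The conditional law of the action under $m_t$ is a policy, so $\alpha_t=\mu_tK_t$ for some $K_t\in\mathcal K$. Define the primed objects in the same way. Then

$$\mu_{t+1}=(1-\eta)\mu_t+\eta\alpha_t,\qquad \operatorname{ov}(m_{t+1},m'_{t+1})\ge\eta\operatorname{ov}(\alpha_t,\alpha'_t).\tag{1}$$

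**A step with bounded inflow.** For each $t$, consider the $2S$ ratios given by

$$\frac{\mu_{t+1}(s)+\varepsilon}{\mu_t(s)+\varepsilon}\ \ge\ 1-\eta+\frac{\eta\,\alpha_t(s)}{\mu_t(s)+\varepsilon}$$

and their primed versions. The product of all these ratios over $t<N$ telescopes and is at most $(2/\varepsilon)^{2S}\le e^N$. So for some $t<N$ the $2S$ ratios have product at most $e$. Each is at least $1-\eta$, and $(1-1/S)^{2S}\ge1/16$, so each is at most $16e<44$. Fix this $t$ and drop it from the notation. Entrywise,

$$\alpha=\mu K\le\Gamma(\mu+\varepsilon\mathbf 1),\qquad \alpha'=\mu'K'\le\Gamma(\mu'+\varepsilon\mathbf 1).$$

**Freezing the kernels.** Multiplying by $K$ gives $\alpha K\le\Gamma\alpha+\Gamma\varepsilon\mathbf 1K$, where the row vector $\mathbf 1K$ has mass $S$. By induction, $\alpha K^j\le\Gamma^j\alpha+e_j$, where $e_j\ge0$ has mass at most $S\varepsilon(\Gamma+\dots+\Gamma^j)\le2S\varepsilon\Gamma^j$.

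Let $\beta=\frac1{8\tau}\sum_{j=0}^{8\tau-1}\alpha K^j$, and define $\beta'$ from $\alpha'$ and $K'$. Both satisfy the hypothesis of Lemma 4.1, so

$$\frac1{6\tau}\le\operatorname{ov}(\beta,\beta')\le\Gamma^{8\tau}\big(\operatorname{ov}(\alpha,\alpha')+4S\varepsilon\big).$$

Since $4S\Gamma^{-2\tau}\le1/(12\tau)$ and $12\tau\le\Gamma^\tau$, we get $\operatorname{ov}(\alpha,\alpha')\ge\Gamma^{-9\tau}$. By (1) and monotonicity of the overlap, $\operatorname{ov}(m_N,m'_N)\ge\eta\Gamma^{-9\tau}$. ∎

### A.3 Proof of Theorem 4.3

**The model.** Fix $k\ge10$ and $n=2^m-1\ge3$. A *label* is a nonzero vector $i\in\mathbb F_2^m$. For $b\in\{0,1\}$, let $U_{i,b}$ be uniform on $\{y\in\mathbb F_2^m:\langle i,y\rangle=b\}$.

There are *shared* states $y\in\mathbb F_2^m$, *waiting* states $w_0,w_1$, and *counter* states $(b,i,j)$ with $1\le j\le k$. This makes at most $3nk$ states. The actions are $0$ and $1$, and they differ only at shared states.

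- From a shared state, action $b$ leads to $w_b$.
- From $w_b$, the chain moves to $(b,i_*,1)$ with probability $1/k$, where $i_*$ is a fixed label. Otherwise it stays.
- At $(b,i,j)$, the uncertainty set is the convex hull of the following rows. The row *repeat*, available only if $j<k$, moves to $(b,i,j+1)$. For each $i'\ne i$, the row *change to $i'$* moves to $(b,i',1)$ with probability $1/2$ and otherwise exits according to $U_{i',b}$.

**Stationary chains mix in $O(k)$ steps.** Fix $K\in\mathcal K$. At counter states it picks one of the listed rows at random. At a shared state $y$ it plays action $1$ with some probability $\theta(y)$.

A visit to the counter makes a change at least once every $k$ steps, so it lasts at most $2k$ steps in expectation. Let $J_b$ be the label used at the exit of a visit that starts from $w_b$. The first two changes use different labels, and they are the exit with probabilities $1/2$ and $1/4$. Hence $\mathbb P(J_b=i)\le3/4$ for every $i$. Taking $J_0$ and $J_1$ independent, we get $\mathbb P(J_0\ne J_1)\ge1/4$.

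For $i\ne i'$, the supports of $U_{i,0}$ and $U_{i',1}$ share a quarter of $\mathbb F_2^m$. So $U_{i,0}(\theta)+U_{i',1}(1-\theta)\ge1/2$. If $p_b$ is the probability that a visit from $w_b$ leads to $w_{1-b}$, it follows that $p_0+p_1\ge1/8$.

Say $p_0\ge1/16$; the other case is the same. By Wald's identity, the expected time to reach $w_1$ from any state is at most $(2k+1)+16(3k+1)\le60k$. Every entry in column $w_1$ of $K^{120k}$ is therefore at least $\frac12(1-1/k)^{120k}\ge4^{-121}$. Thus $t_{\rm mix}\le C_0k$ for an absolute constant $C_0\ge7$.

**Local linear parts.** Fix a label $i$. Choose $V$ equal to $0$ on shared and waiting states and to $v(i')$ on $(b,i',j)$, where $v(i)=-1$ and the other values of $v$ are distinct and positive. Choose $Q$ with $V_Q=V$ whose unique greedy action is $\langle i,y\rangle$ at each shared state $y$, and $0$ elsewhere.

Every minimizing row is unique, so $\mathbf H$ is affine near $Q$. Call its linear part $L_i$. At a counter state with label $i'\ne i$, the matrix $L_i$ changes to $i$. At $(b,i,j)$ with $j<k$, it repeats.

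Let $X_b$ consist of the pairs $(y,b)$ with $y$ shared, together with all pairs whose state is $w_b$ or $(b,\cdot,\cdot)$. The sets $X_0,X_1$ partition $\mathcal S\times\mathcal A$. Under $L_i$, the set $X_b$ can be left only from the state $(b,i,k)$.

**Cycling through the labels.** At step $t$ apply $(1-\eta)I+\eta L_{i_t}$, where $i_t$ runs cyclically through the $n$ labels. Start at $(w_b,0)$. A jump that leaves $X_b$ directly follows $k-1$ repeat jumps with the same label. So the $k-1$ preceding intervals between jumps are all multiples of $n$.

These intervals are independent and geometric. A geometric variable is a multiple of $n$ with probability at most $1/n$, because its mass function is nonincreasing. The probability of leaving $X_b$ within $R$ cycles is therefore at most $nR\cdot\eta n^{1-k}$. This is at most $1/5$ for $R=\lfloor n^{k-2}/(5\eta)\rfloor$.

Given $\tau$ and $S$, put $k=\lfloor\tau/C_0\rfloor$ and take the largest $n=2^m-1$ with $3nk\le S$. Then $n\ge S/(7k)\ge\sqrt S$, and $R\ge16S$. Lemma C.3, with $d\le2S$, $N=n$ and $X=X_0$, gives

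$$\operatorname{gap}(\mathbf H_\eta)\le160\,S\,\eta\,n^{1-k}\le\eta S^{-k/4}.\qquad∎$$

### A.4 Proof of Theorem 4.5

**Step 1: a support criterion.** A *separated run* consists of two starting states and an infinite sequence of deterministic policies under which the two state distributions always have disjoint supports $B_t$ and $C_t$.

For each deterministic $\Pi$, the matrix $P\Pi$ is the linear part of $\mathbf H$ near any $Q$ with unique greedy policy $\Pi$. A separated run gives arbitrarily long products of these matrices with span norm $1$. All our semi-norms are equivalent, so in that case $\operatorname{gap}(\mathbf H)=0$.

There are $L=3^S$ pairs of disjoint sets. If supports stay disjoint for $L$ steps, then a pair repeats and a separated run exists. Suppose there is none, and let $p$ be the least positive probability. Then every product of $L$ matrices $P^\pi$ with $\pi$ deterministic has overlap at least $p^L$. By concavity of the overlap, the same holds for randomized policies. Any product of $L+1$ matrices $P\Pi$ contains such a product as a factor. Lemmas C.1 and C.2 give $\operatorname{gap}(\mathbf H)\ge p^L/(2L+2)$.

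This proves the first claim of part 2. Guessing $L$ steps of a run, one at a time, shows membership in PSPACE by Savitch's theorem.

**Step 2: the source problem.** Let $\varphi(x,y)$ be a 3-CNF formula with $x,y\in\{0,1\}^n$. A *path* is an infinite sequence with $\varphi(u_t,u_{t+1})$ true for all $t$. Deciding whether a path exists is PSPACE-hard.

To see this, equip a polynomial-space machine with a step counter. Restart it from its initial configuration when it accepts, and give it no successor when the counter overflows. An infinite computation exists exactly when the machine accepts its input. Write the successor circuit as a 3-CNF formula, storing its gate values in extra coordinates of $y$.

**Step 3: the MDP.** Let $D=\{0,1,3\}\subset\mathbb Z_8$. For each $z\in\mathbb Z_8$ there is a *core* state $(z,o)$, a state $(z,\kappa)$ for each clause, a state $(z,i)$ for each $i\le n$, and a state $(z,\ell)$ for each literal of $x$ or $y$. Define an MDP $\mathcal M_0$ as follows.

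- At $(z,o)$ the actions are $d\in D$. With probability $1/2$, the next state is a uniform core state with index in $z-d+D$. Otherwise it is uniform on the set of all $(z,\kappa)$, all $(z+4,i)$, and all $(z-2,\ell)$ with $\ell$ a literal of $y$.
- At $(z,\kappa)$ one chooses to move to $(z,\ell)$ for a literal $\ell$ of $\kappa$, or to $(z+5,o)$.
- At $(z,i)$ one chooses to move to $(z,y_i)$, $(z,\neg y_i)$ or $(z+3,o)$.
- A literal of $y$ moves to the corresponding literal of $x$, with the same $z$.
- At a literal of $x$ one chooses to move to $(z,o)$, $(z+2,o)$ or $(z+4,o)$.

Duplicate actions so that each state has four. The MDP $\mathcal M$ makes a transition of $\mathcal M_0$ and then adds $1$ to $z$. Translations of $z$ are automorphisms of $\mathcal M_0$. So runs of $\mathcal M$ correspond to runs of $\mathcal M_0$, translated by $t$ at time $t$. All nonzero probabilities are at least $1/S$.

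**Step 4: stationary policies of $\mathcal M$.** Under every policy, $(z,o)$ can move to $(z+1,o)$, every state is reachable from the core, and every state reaches the core within three steps. So every chain is irreducible.

The three core actions allow the increments $\{1,2,4\}$, $\{0,1,3\}$ and $\{-2,-1,1\}$. Each set contains an even increment, which closes an odd cycle when followed by increments $1$. Together with the $8$-cycle, this gives aperiodicity.

At each core state, some action has probability at least $1/4$. The core transitions of these actions form a primitive graph on eight vertices, with probabilities at least $1/24$. By Wielandt's bound, this graph has walks of every length $\ge50$ between any two vertices. Hence $\operatorname{ov}(K^{53})\ge24^{-53}$ and $t_{\rm mix}\le C$.

**Step 5: a separated run of $\mathcal M_0$ gives a path.** Core states have self-loops. So the core parts of $B_t$ and $C_t$ increase to nonempty limits, each of which is a union of translates of $D$. Two translates of $D$ are disjoint only if they differ by $4$. After a translation, the limits are therefore $\{0,1,3\}$ and $\{4,5,7\}$.

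From then on, $B_t$ contains every $(0,\kappa)$ and $C_t$ contains every $(0,i)$. None of these states can move to the core, since $(5,o)\in C_{t+1}$ and $(3,o)\in B_{t+1}$. Define $u_t$ by declaring false the literals of $y$ entered at time $t$ from the states $(0,i)$. Then $C_{t+1}$ contains every $(0,\ell)$ that is false under $(u_t,u_{t+1})$. Each clause state must move to a true literal, so $\varphi(u_t,u_{t+1})$ holds.

**Step 6: a path gives a separated run.** Color the core indices $0,1,3$ with $B$ and $4,5,7$ with $C$, and leave $2,6$ uncolored. Write $\chi(z)$ for this color. At time $t\ge1$, color the other states as follows.

- Give $(z,\kappa)$ the color $\chi(z)$, and give $(z,i)$ the color $\chi(z+4)$.
- For $z\notin\{0,4\}$, give every $(z,\ell)$ the color $\chi(z+2)$.
- For $z\in\{0,4\}$, give $(z,\ell)$ the color $\chi(z)$ if $\ell$ is true under $(u_{t-1},u_t)$, and $\chi(z+4)$ otherwise.

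Every colored state has an action whose successors all have the same color at time $t+1$:

- A core state selects the translate $D$ or $D+4$ that contains it.
- For $z\in\{0,4\}$, clause states select a literal true under $(u_t,u_{t+1})$, and the states $(z,i)$ select the false one.
- For $z\in\{1,5\}$, clause states select any literal, and the states $(z,i)$ move to the core.
- For $z\in\{3,7\}$, clause states move to the core, and the states $(z,i)$ select any literal.
- A literal of $y$ keeps its color automatically. A literal of $x$ selects a core state of its color.

Starting from $(0,o)$ and $(4,o)$ gives a separated run. This proves part 1.

**Step 7: a doubly exponential gap.** Let $\varphi$, of size $O(m)$, say that an $m$-bit counter increases by one modulo $2^m$. Let it also say that auxiliary variables $y_g$ and $y_h$ indicate whether the counter in $x$ equals $0$ and $2^{m-1}$, respectively. Add a variable $f$ that occurs only in the two clauses $\neg y_g\vee\neg x_f$ and $\neg y_h\vee x_f$. Modify $\mathcal M_0$ so that every action at $(z,x_f)$ stays there with probability $1/2$. Then $S=O(m)$, and the bound in Step 4 loses only a factor $2$.

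There is no separated run. Indeed, by Step 5 the counter would reach $0$. Then $x_f$ is false, so $(0,x_f)$ enters $C_t$ and stays there forever. When the counter reaches $2^{m-1}$, every action of the second clause leads into $C_t$. Hence the gap is positive.

Now take the periodic path in which $f$ is false exactly when the counter is $0$. Use Step 6 with three changes for $z\in\{0,4\}$:

- Leave $(z,y_f)$ uncolored when it is true. No colored state enters it at those times.
- Let the second clause select $x_f$ only when $y_h$ is true.
- Give $(z,x_f)$ the color $\chi(z+4)$ while the counter in $x$ is below $2^{m-1}$, and $\chi(z)$ otherwise.

A trajectory now changes color only by staying at $(z,x_f)$ for $2^{m-1}$ consecutive transitions. This has probability at most $2\cdot2^{-2^{m-1}}$ per period. For $m\ge3$ the period $N=2^m$ is a multiple of $8$, so the same holds in $\mathcal M$. Lemma C.3 with $R=\lfloor2^{2^{m-1}}/10\rfloor$ gives $\operatorname{gap}(\mathbf H)\le2^{-2^{m-1}}$ for large $m$.

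**Step 8: Wasserstein sets.** Apply Lemma C.4 with $\delta=\min\{p/4,\,1/(64C)\}$. The new gap is at most the old one, and the mixing time stays bounded. Every admissible row is at least half the nominal row, so all chains are irreducible and aperiodic.

Suppose $\mathcal M$ has no separated run, and consider any sequence of admissible state matrices of the new model. After one step, each support contains both copies of some state. From there it contains both copies of the states reached by the run of $\mathcal M$ that plays, at $s$, the likeliest current action at $(s,0)$. The probabilities involved are bounded below, so all products of $L+1$ such matrices have overlap bounded below. As in Step 1, the new gap is positive. ∎

## B Missing Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $W=\sum_t\eta_t$ and $\bar\mu=W^{-1}\sum_t\eta_t\mu_t$. Let row $s$ of $\bar K$ be the average of the rows $K_t(s,\cdot)$ with weights $\eta_t\mu_t(s)$, or any admissible row if all these weights vanish. By convexity, $\bar K\in\mathcal K$. Moreover,

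$$\bar\mu\bar K-\bar\mu=W^{-1}\sum_t\eta_t(\mu_tK_t-\mu_t)=W^{-1}(\mu_N-\mu_0).$$

So $\mathrm{TV}(\bar\mu,\bar\mu\bar K)\le1/(8\tau)$, and the same holds for $\bar\nu$ with its own averaged kernel. Lemma 4.1 gives $\operatorname{ov}(\bar\mu,\bar\nu)\ge1/(6\tau)$.

Put $\lambda=\prod_t(1-\eta_t)$. Then $\mu_N\ge\lambda\mu_t$ for every $t<N$, so $\mu_N\ge\lambda\bar\mu$. Likewise $\nu_N\ge\lambda\bar\nu$. ∎

### B.2 Proof of Theorem 5.2

Put $N=16\tau$ and $g_0=2^{-23\tau}$. We use the inequality $6\tau(N+1)\le2^{7\tau}$. By convexity it suffices to treat $\eta=1/2$.

**Parts 1 and 2.** By Theorem 5.1, products of $N$ matrices $(I+K)/2$ have overlap at least $2^{-N}/(6\tau)$. Lemmas C.1 and C.2 give part 1.

The operator in part 2 has difference matrices $\bar P\Pi$, where $\bar P(\cdot|s,a)$ is the average of $P(\cdot|s,a)$ and the point mass at $s$. Each $\Pi\bar P$ has the form $(I+K)/2$. So products of $N+1$ difference matrices satisfy the same overlap bound, and part 2 follows.

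**Part 3 for $\delta=0$.** Use the notation of Appendix A.2, with $P_t=\tilde P$ for all $t$. Define $\bar\mu$ and $\bar K$ as in Appendix B.1, and put $\bar\alpha=\bar\mu\bar K=N^{-1}\sum_{t<N}\alpha_t$. Then $\mathrm{TV}(\bar\alpha,\bar\alpha\bar K)\le1/(8\tau)$, and likewise for the primed copy. So $\operatorname{ov}(\bar\alpha,\bar\alpha')\ge1/(6\tau)$.

Because the kernel is fixed, $m_N\ge2^{-N}m_t$ implies $\alpha_N\ge2^{-N}\bar\alpha$. By (1), products of $N+1$ matrices have overlap at least $2^{-N}/(12\tau)$. Lemma C.2 gives a semi-norm in which every $(1-\eta)I+\eta\tilde P\Pi$ has norm at most $1-\eta g_0$.

**Part 3 for $0<\delta\le g_0/5$.** Admissible rows are within TV distance $\delta$ of the nominal rows. In the semi-norm just constructed,

$$\|(P-\tilde P)\Pi x\|\le2\|(P-\tilde P)\Pi x\|_{\rm sp}\le4\delta\|x\|.$$

So $\mathbf H_\eta$ has Lipschitz constant at most $1-\eta(g_0-4\delta)\le1-\eta g_0/5$.

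**Part 3 for $\delta>g_0/5$.** Both uncertainty sets have the form $\{\rho+\delta q:\rho\in\mathcal B,\ q\in\Delta(\mathcal S)\}$, where $\mathcal B$ consists of nonnegative measures of mass $1-\delta$. For contamination, $\mathcal B=\{(1-\delta)\tilde p\}$. For TV, $\mathcal B$ is the set of all such measures with $\rho\le\tilde p$. Hence

$$\sigma_s^a(V)=\delta\min V+\min_{\rho\in\mathcal B}\rho^\top V.$$

The first term does not depend on $(s,a)$. So, for every $\delta$, the operator $\mathbf H$ is $(1-\delta)$-Lipschitz in the span. Since $g_0/5\ge g$, the proof is complete. ∎

### B.3 Proof of Theorem 5.3

**The model.** Let $k$ be large and even. The states are $0,\dots,17k$ and the actions are $9k,\dots,16k$. Every state $s>0$ moves to $s-1$. At $0$, action $a$ moves to $a+U$, with $U$ uniform on $\{0,\dots,k-1\}$.

**Mixing.** Under a stationary policy, two copies first reach $0$ at times that differ by at most $17k$. Give them the same action in corresponding loops. Couple their values of $U$ so that, with probability at least $1/2$, the lag falls by the smaller of $k/2$ and its current value. After $34$ loops, hence by time $595k$, they have met with probability at least $2^{-34}$. So $t_{\rm mix}\le Ck$.

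**Local linear parts.** Let $K_a$ and $P\Pi_a$ be the matrices of the policy that always plays $a$. Then $K_a$ is the linear part of $\mathbf T$ near the indicator of $\{a,\dots,a+k-1\}$. Also, $P\Pi_a$ is the linear part of $\mathbf H$ wherever $a$ is the unique greedy action at every state.

**A schedule.** Put $N=\lceil12k/\eta\rceil$ and $\Lambda=\eta N\in[12k,12k+1)$. Let $z_t$ be the point of $\Lambda/4+(\Lambda/2)\mathbb Z$ nearest to $\eta t$, with ties broken downward. At step $t$, use the damped matrix of the action $a_t=\lfloor z_t+\Lambda-\eta t\rfloor$. This schedule has period $N$.

Consider the event that, in every window of at most $2N$ steps before time $NR$, the number of jumps is within $k/4$ of its mean. Apply Bernstein's maximal inequality to each of the $R$ periods, with deviation $k/24$ and variance at most $13k$. The event fails with probability at most $2Re^{-ck}$, which is at most $1/5$ for $R=\lfloor e^{ck}/10\rfloor$. We work on this event.

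Let $s_t$ be the state and put $\theta_t=\eta t+s_t$. Start one copy at $3k$ with target $z=\Lambda/4$, and the other at $9k$ with target $z=3\Lambda/4$. Increase the target by $\Lambda$ at each departure from $0$. We claim that $|\theta_t-z|\le2k$ at all times.

Each countdown lasts fewer than $2N$ steps, so $\theta_t$ moves by at most $k/4$ during it. This proves the claim for the first countdown. Suppose it holds up to a departure at step $t_1$. The action used is $a_{t_0}$, where $t_0=t_1$ for the state chain, and $t_0$ is the step of arrival at $0$ for the state–action chain. In both cases $|\eta t_0-z|\le2k+1<\Lambda/4$, so $z_{t_0}=z$. Also $\eta(t_1+1-t_0)\le k/4+2$. Therefore

$$-1\le\theta_{t_1+1}-(z+\Lambda)\le5k/4+1,$$

and the claim holds for the next countdown.

At time $jN$ we have $\theta_{jN}\ge j\Lambda$, and the departure for the previous target, if any, has already occurred. The claim thus gives $-2k\le z-j\Lambda<\Lambda+2k$. So $z-j\Lambda$ equals $\Lambda/4$ for the first copy and $3\Lambda/4$ for the second. The first copy is then below state $6k$ and the second is above it.

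Lemma C.3, with $d=O(k^2)$, gives part 1. For part 2, start two critics that differ by the indicator of $\{s\le6k\}$ and run the schedule in reverse order. After $j\le R$ periods their difference has span at least $3/5$, and the span never increases. Lemma C.4 gives the Wasserstein statement. Finally, take $k$ to be a small constant multiple of $\tau$. ∎

## C Some Auxiliary Lemmas

The first lemma is the representation used by Xu, Ganesh and Aggarwal [2025]. The second is the construction of Rota and Strang [1960].

**Lemma C.1.** *For all $Q,Q'$ there are $P\in\mathcal P$ and a policy $\Pi$ with $\mathbf HQ-\mathbf HQ'=P\Pi(Q-Q')$ and $V_Q-V_{Q'}=\Pi(Q-Q')$. For $F\in\{\mathbf T,\mathbf T^\pi\}$ and all $V,V'$, there is $K\in\mathcal K$ with $FV-FV'=K(V-V')$.*

*Proof.* The number $\sigma_s^a(V)-\sigma_s^a(V')$ lies between the minimum and maximum of $p^\top(V-V')$ over the convex set $\mathcal P_s^a$. So it equals $p^\top(V-V')$ for some $p$ in that set. Similarly, a difference of two maxima over actions is a convex combination of the actionwise differences. ∎

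**Lemma C.2.** *Suppose every product of $N$ matrices from a family of stochastic matrices has overlap at least $\omega\in(0,1/2]$. Then there is a semi-norm between $\|\cdot\|_{\rm sp}$ and $2\|\cdot\|_{\rm sp}$ in which every member has norm at most $1-\omega/N$.*

*Proof.* Put $\gamma=(1-\omega)^{1/N}\le1-\omega/N$. Let $\|x\|$ be the supremum of $\gamma^{-j}\|M_1\cdots M_jx\|_{\rm sp}$ over $j\ge0$ and all members $M_1,\dots,M_j$. Each term is at most $\gamma^{-j}(1-\omega)^{\lfloor j/N\rfloor}\|x\|_{\rm sp}\le2\|x\|_{\rm sp}$. The definition gives $\|Mx\|\le\gamma\|x\|$ for every member $M$. ∎

The next lemma turns a long separation into a bound in every semi-norm. Its trace estimate is due to Seneta [1993].

**Lemma C.3.** *Let $M_0,\dots,M_{N-1}$ be $d\times d$ stochastic matrices, each the linear part of $F$ on some open set, and put $M=M_0\cdots M_{N-1}$. Let $R\ge8d$. Suppose that, for some $u,u'$ and some set $X$,*

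$$M^j(u,X)-M^j(u',X)\ge1/2\qquad(1\le j\le R).$$

*Then $\operatorname{gap}(F)\le8d/(NR)$.*

*Proof.* Let $F$ be $\gamma$-Lipschitz in some semi-norm, with $\gamma<1$. Then $M$ has norm at most $\gamma^N$ modulo constants. So its eigenvalue $1$ is simple, its other eigenvalues $\lambda$ satisfy $|\lambda|\le\gamma^N$, and $M^t$ converges to a matrix $E$ with equal rows.

The matrix $Z=\sum_{t\ge0}(M^t-E)$ has zero row sums and

$$\operatorname{tr}Z=\sum_{\lambda\ne1}\frac1{1-\lambda}\le\frac d{1-\gamma^N}.$$

The expected number of visits to $v$ before a fixed time is largest when the chain starts at $v$. Hence $Y(w,v):=Z(v,v)-Z(w,v)\ge0$, and each row of $Y$ sums to $\operatorname{tr}Z$.

Let $x=R^{-1}\sum_{j=1}^R\big(M^j(u,\cdot)-M^j(u',\cdot)\big)$ and $y=x(I-M)$. Both have sum zero, with $\|x\|_1\ge1$ and $\|y\|_1\le4/R$. Since $x=yZ=-yY$, we get $1\le4\operatorname{tr}Z/R$. Thus $\gamma^N\ge1-4d/R\ge e^{-8d/R}$, which gives $1-\gamma\le8d/(NR)$. ∎

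**Lemma C.4.** *Take an MDP without uncertainty and with $t_{\rm mix}\le\tau$. Replace each state $s$ by two copies $(s,0),(s,1)$ at distance $1$, and put all other pairs at distance $2$. Let the nominal kernel move $s$ as before and draw a fresh uniform bit. For Wasserstein radius $\delta\le1/(64\tau)$, the new model has $t_{\rm mix}\le4\tau$. For every $\eta\in(0,1]$, its value of $\operatorname{gap}(\mathbf H_\eta)$ is at most that of the original MDP.*

*Proof.* Under the nominal kernel, after the first step, the coordinate $s$ follows the policy averaged over the bit. So the $4\tau$-step overlap is at least $7/8$. Admissible rows are within TV distance $\delta$ of nominal rows, which lowers this overlap by at most $8\tau\delta\le1/8$. An overlap of $3/4$ gives $t_{\rm mix}\le4\tau$.

Let $\|Q\|_{\rm sp}\le1$ and put $\hat Q((s,b),a)=Q(s,a)+b$. Then $V_{\hat Q}$ is $1$-Lipschitz for the metric, so the adversary lowers its mean by at most $\delta$. Moving mass $\delta$ from bit $1$ to bit $0$ attains this bound. The new operator therefore maps $\hat Q$ to $\mathbf HQ+\frac12-\delta$, viewed as a function that does not depend on $b$.

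Restrict any semi-norm for the new model to such functions. A Lipschitz bound for the new damped operator then gives the same bound for $\mathbf H_\eta$ on $\{\|Q\|_{\rm sp}\le1\}$. It extends to all $Q$ because $\mathbf H-r$ is positively homogeneous. ∎
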